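\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lch}{\widehat{\mathcal{L}}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\As}{A^\star}
\newcommand{\Rmtl}{R_{\mathrm{MTL}}}

\title{One Prompt Length at a Time:\\
A Short Proof of Generalization in In-context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

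\begin{abstract}
In-context learning (ICL) lets a transformer predict the label of a query from
labeled examples placed in its prompt. Li, Ildiz, Papailiopoulos and Oymak showed
that, if the algorithms the model can implement are stable, then training on $T$
sequences of length $n$ gives excess risk of order $1/\sqrt{nT}$, up to a factor
$\log n$. Their theorem consists of a covering bound and an entropy-integral bound.
We give a short, self-contained proof that also removes the $\log n$. We write the
training loss as a bounded martingale plus one risk for each prompt length, and
apply the triangle inequality for the sub-Gaussian norm. This yields (1) the
covering bound under the original hypotheses and (2) the entropy-integral bound with
the distance between algorithms measured at the worst prompt position, which is what
the original proof requires. The original statement averages the distance over
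positions. We show that the entropy-integral bound is false in that form, and we
prove a replacement that matches our counterexample.
\end{abstract}

\section{Introduction}

A trained transformer can solve a task from a few examples in its prompt while its
weights stay fixed \cite{brown,garg}. Li, Ildiz, Papailiopoulos and Oymak \cite{li}
model this ability, known as \emph{in-context learning} (ICL), by treating the
transformer as an algorithm that turns examples into a predictor. Training then
selects an algorithm from a class by multitask learning (MTL), using $T$ sequences of
$n$ examples each. Their main result \cite[Theorem 3.5]{li} says that, for a class of
stable algorithms, the effective sample size is about $nT$ rather than $T$.

The difficulty is that the $n$ losses along a sequence are dependent. The proof in
\cite{li} handles this by following the influence of each example on all later
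predictions, through the Doob martingale of the whole training loss. We observe that
this accounting is unnecessary. The risk of a stable algorithm after $m$ examples
fluctuates by $O(1/\sqrt m)$. Even if the risks at different prompt lengths were
perfectly correlated, their sum would fluctuate by only
$\sum_{m<n}O(1/\sqrt m)=O(\sqrt n)$, which is already the desired rate. This
observation leads to the following results.

\begin{itemize}
\item \textbf{A short proof (Sec~\ref{sec:mtl} \& App~\ref{app:main}):} One triangle
inequality replaces both Doob martingale calculations of \cite{li}. The only result
we quote is Hoeffding's lemma for a single bounded random variable. The resulting
bounds have explicit constants, and the stability term $K\log n$ improves to $O(K)$.

\item \textbf{The distance needed for chaining (Sec~\ref{sec:avg}):} The second half
of \cite[Theorem 3.5]{li} cannot be proved as printed. With a distance that averages
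over prompt positions, it fails by a power of $n$. We prove it for the worst-position
distance. For the averaged distance, we prove it with an extra weight in the entropy
integral, and we show that the exponent of this weight is optimal.
\end{itemize}
After reviewing earlier work, we fix the setting in Section~\ref{sec:setup}.
Section~\ref{sec:mtl} states the main theorem and explains its proof, and
Section~\ref{sec:avg} treats the averaged distance. The appendix contains complete
proofs.

\subsection{Related work}

The closest work is \cite{li}, from which we take the model, the assumptions and the
form of the bounds. Balim et al.~\cite{balim} extend its Doob martingale argument to
partially observed dynamical systems, using a distance that takes a supremum over
time. Mukherjee et al.~\cite{mukherjee} apply its stability framework to bandits, and
the survey \cite{fu} restates its bound. We know of no earlier proof of the theorem by
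a different route, and of no earlier account of the problem with the averaged
distance.

Each of our ingredients is classical. Subtracting the current risk from each online
loss to obtain a martingale is the basis of progressive validation \cite{blum} and of
online-to-batch conversion \cite{cbcg}. Bousquet and Elisseeff \cite{be} derive
concentration from stability at a fixed sample size, using the bounded differences
inequality \cite{mcdiarmid}. The triangle inequality for sub-Gaussian variables can be
found in \cite{bk}, and the chaining argument is Dudley's \cite{dudley}. In
Appendix~\ref{app:avg} we also use the inequality $\log(1+x)\ge x-x^2$, as in the
second-order regret bounds of \cite{cbms}. What we add is that the two estimates, one
for the martingale and one at a fixed sample size, can simply be summed.

\section{Problem Setup}\label{sec:setup}

\noindent\emph{Notation.} We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,1)$. The norm
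$\|\cdot\|$ is Euclidean, and $\lesssim$ hides an absolute constant. An integral
$\int_a^b$ is zero when $a\ge b$.

\smallskip\noindent\textbf{In-context learning setting:} There are $T$ tasks with
distributions $\Dc_1,\dots,\Dc_T$ on $\mathcal X\times\mathcal Y$. Task $t$ supplies a
sequence $\Sc_t=(z_{t1},\dots,z_{tn})$ of examples $z_{ti}=(x_{ti},y_{ti})\sim\Dc_t$,
and all $nT$ examples are independent. We write $\Sc^{(m)}$ for the first $m$ entries
of a sequence $\Sc$. An \emph{algorithm} $A$ maps each finite, possibly empty,
sequence $\Sc$ to a predictor $f^A_{\Sc}:\mathcal X\to\mathcal Y$. For a transformer,
$f^A_\Sc(x)$ is the output on the prompt $(\Sc,x)$.

Throughout, the loss $\ell$ takes values in $[0,1]$ and $\ell(y,\cdot)$ is
$L$-Lipschitz. Define
\[
\ell_{ti}(A)=\ell\Big(y_{ti},f^A_{\Sc_t^{(i-1)}}(x_{ti})\Big),\qquad
\Lch(A)=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\ell_{ti}(A),\qquad
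\Lc(A)=\E\Lch(A).
\]
Given a class $\Ac$ of algorithms, let $\Ah$ minimize $\Lch$ and let $\As$ minimize
$\Lc$ over $\Ac$. As in \cite{li}, we take the existence of these minimizers and
measurability for granted. The quantity to be bounded is the excess MTL risk
\[
\Rmtl=\Lc(\Ah)-\Lc(\As).
\]

\section{Generalization of Stable Algorithms}\label{sec:mtl}

\subsection{Algorithmic Stability}

Let $r^A_t(\Sc)=\E_{(x,y)\sim\Dc_t}\ell(y,f^A_\Sc(x))$ be the risk on task $t$ of the
predictor that $A$ builds from $\Sc$. The two hypotheses of \cite{li} are bounded
difference conditions on this function.

\begin{assumption}[Error stability {\cite[Assumption 3.1]{li}}]\label{ass:stable}
The class $\Ac$ is \emph{$K$-stable} if, for all $t\in[T]$, $A\in\Ac$ and $m\ge1$,
replacing one entry of a sequence of length $m$ changes $r_t^A$ by at most $K/m$. It
is \emph{$K$-pairwise-stable} for a distance $d$ if, for all $A,B\in\Ac$, every such
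replacement changes $r^A_t-r^B_t$ by at most $Kd(A,B)/m$.
\end{assumption}

\subsection{Generalization Bounds}

\begin{definition}[Covering number]
A set $\Cc\subset\Ac$ is an $\eps$-cover for a distance $d$ if every member of $\Ac$
is within $\eps$ of a member of $\Cc$. The least size of an $\eps$-cover is denoted by
$\Nc(\Ac,d,\eps)$.
\end{definition}

\begin{definition}[Algorithm distances]
For $A,B\in\Ac$ and $\Sc=(x_i,y_i)_{i=1}^n$, put
$\Delta_i(\Sc)=\|f^A_{\Sc^{(i-1)}}(x_i)-f^B_{\Sc^{(i-1)}}(x_i)\|$. The \emph{averaged}
and \emph{worst-position} distances are
\[
\rho(A,B)=\sup_{\Sc}\frac1n\sum_{i=1}^n\Delta_i(\Sc),\qquad
\rho_\infty(A,B)=\sup_{\Sc}\max_{i\in[n]}\Delta_i(\Sc),
\]
where $\Sc$ ranges over the sequences that some task can produce. We write $D$ and
$D_\infty$ for the diameters of $\Ac$ in these two distances.
\end{definition}

The distance $\rho$ is that of \cite[Definition 3.4]{li}. Since $\rho\le\rho_\infty$,
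pairwise stability for $\rho$ implies pairwise stability for $\rho_\infty$.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1/2$. If $\Ac$ is $K$-stable, then with probability at least
$1-\delta$,
\begin{equation}\label{eq:cover}
\Rmtl\le\inf_{\eps>0}\left\{2L\eps+(1+2K)
\sqrt{\frac{2\log(\Nc(\Ac,\rho,\eps)/\delta)}{nT}}\right\}.
\end{equation}
If $\Ac$ is $K$-pairwise-stable for $\rho_\infty$, then with probability at least
$1-2\delta$,
\begin{equation}\label{eq:chain}
\Rmtl\le\inf_{\eps>0}\left\{8L\eps+\frac{6(L+K)}{\sqrt{nT}}
\left(\int_\eps^{D_\infty/2}\sqrt{\log\Nc(\Ac,\rho_\infty,u)}\,du
+D_\infty\sqrt{\log\frac1\delta}\right)\right\}.
\end{equation}
When $n=1$, both bounds hold with $K$ replaced by $0$.
\end{theorem}

For comparison, the two bounds of \cite[Theorem 3.5]{li}, stated there with
probabilities $1-2\delta$ and $1-4\delta$, are
\begin{align}
\Rmtl&\le\inf_{\eps>0}\left\{4L\eps+2(1+K\log n)
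\sqrt{\frac{\log(\Nc(\Ac,\rho,\eps)/\delta)}{cnT}}\right\},\label{eq:old1}\\
\Rmtl&\lesssim\inf_{\eps>0}\left\{L\eps+\frac{L_++K\log n}{\sqrt{nT}}
\left(\int_\eps^{D/2}\sqrt{\log\Nc(\Ac,\rho,u)}\,du
+D_+\sqrt{\log\frac1\delta}\right)\right\},\label{eq:old2}
\end{align}
where $c$ is an absolute constant. Bound \eqref{eq:cover} implies \eqref{eq:old1} for
every $n$, with $c=1/5$. Bound \eqref{eq:chain} implies \eqref{eq:old2} with
$\rho_\infty$ as the distance. Section~\ref{sec:avg} shows that \eqref{eq:old2} is
false for $\rho$. The change of distance does not affect the usual parameter-counting
estimates of covering numbers: if each prediction is $\Lambda$-Lipschitz in the
weights $\theta$, then both distances are at most $\Lambda\|\theta-\theta'\|$.

\smallskip\noindent\textbf{Proof sketch.} Fix a task and two algorithms. Let $g_i$ be
the difference of their losses at position $i$, and let $r_m$ be the difference of
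their risks after $m$ examples. Suppose that $|g_i|\le b$ and that one example moves
$r_m$ by at most $\kappa/m$. The sub-Gaussian norm $\tau$, taken after centering, obeys
the triangle inequality whatever the dependence between the summands. Hence
\[
\tau\Big(\sum_{i=1}^n g_i\Big)
\le\underbrace{\tau\Big(\sum_{i=1}^n(g_i-r_{i-1})\Big)}_{\le\, b\sqrt n}
+\sum_{m=1}^{n-1}\underbrace{\tau(r_m)}_{\le\,\kappa/(2\sqrt m)}
\le(b+\kappa)\sqrt n .
\]
Independence of the tasks supplies the factor $1/\sqrt T$. Taking
$(b,\kappa)=(1,2K)$ and a union bound over one cover gives \eqref{eq:cover}. Taking
$(b,\kappa)=(L\rho_\infty,K\rho_\infty)$ and the same union bound at dyadic scales
gives \eqref{eq:chain}. Appendix~\ref{app:main} gives every step. \qed

\smallskip
This argument dispenses with three parts of the proof in \cite[Appendix C.1]{li}. We
do not estimate the influence of an example on the rest of the sequence, which is done
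there once for single algorithms and once for pairs, and which is the source of the
$\log n$. We do not convert tail bounds into sub-Gaussian norms and back in order to
combine the tasks. Finally, comparing every algorithm with $\As$ removes the need for
two-sided uniform convergence and for a separate estimate at the root of the chain.

\smallskip\noindent\textbf{Several sequences per task.} The distributions $\Dc_t$ need
not be distinct. If each task supplies $q$ independent sequences, then
Theorem~\ref{thm:main} applies as it stands with $qT$ tasks and gives the rate
$1/\sqrt{nqT}$.

\section{Chaining with the Averaged Distance}\label{sec:avg}

In the proof of \eqref{eq:old2}, inequality $(d)$ of \cite[Appendix C.1]{li} bounds
the difference of two losses at a single position by $L$ times the distance between
the algorithms. This is valid for $\rho_\infty$. For $\rho$ it can be wrong by a
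factor of $n$, and the conclusion then fails as well.

\begin{proposition}\label{prop:counter}
Let $n=s^3$ for an integer $s\ge5$, and let $T=L=K=1$ and $\delta=1/8$. There are a
task, a loss and a finite class $\Ac$, both $K$-stable and $K$-pairwise-stable for
$\rho$, for which the right side of \eqref{eq:old2} is $O(n^{-1/2}\log n)$ while
\[
\P\big(\Rmtl\ge n^{-1/3}/18\big)\ge1-8n^{-2/3}.
\]
\end{proposition}

The gap is a power of $n$, so logarithmic factors cannot close it. The algorithms in
the example differ on only a small fraction of the positions. They are therefore close
in $\rho$, but there are also few examples with which to tell them apart. The next
theorem gives a valid bound under exactly the hypotheses of \eqref{eq:old2}.

\begin{theorem}\label{thm:avg}
Let $0<\delta\le1/2$ and $h(u)=K+\sqrt{L/u}$. If $\Ac$ is $K$-pairwise-stable for
$\rho$, then with probability at least $1-2\delta$,
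\[
\Rmtl\lesssim\inf_{\eps>0}\left\{L\eps+\frac1{\sqrt{nT}}
\left(\int_\eps^{D/2}h(u)\sqrt{\log\Nc(\Ac,\rho,u)}\,du
+\big(KD+\sqrt{LD}\big)\sqrt{\log\frac1\delta}\right)\right\}.
\]
\end{theorem}

On the example of Proposition~\ref{prop:counter}, this bound has the correct order
$n^{-1/3}$. The example also shows that the weight $u^{-1/2}$ cannot be replaced by
$u^{-\alpha}$ for any $0\le\alpha<1/2$. These claims are proved in
Appendix~\ref{app:avg}.

\section{Conclusions}

The $1/\sqrt{nT}$ rate for ICL follows from concentration at each prompt length
separately, with no factor $\log n$. Chaining needs either the worst-position distance
or a weighted entropy integral. Two questions remain. (1) Our proof of
\eqref{eq:cover} uses stability only to show that the risk after $m$ examples has
sub-Gaussian fluctuations of order $1/\sqrt m$. Do trained transformers have this
weaker property when they are not stable? (2) The separate result of \cite{li} on
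dynamical systems is not treated here, because in that setting the latest state can
move the conditional risk by a constant. Does it have an equally short proof?

\appendix
\subsection*{Organization of the Appendix}
\begin{itemize}
\item Appendix~\ref{app:main} contains the whole proof of Theorem~\ref{thm:main},
including the concentration inequalities it uses.
\item Appendix~\ref{app:avg} proves the results on the averaged distance. It is not
needed for Theorem~\ref{thm:main}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a bounded random variable $X$, let $\tau(X)$ be the least $\sigma\ge0$ such that
$\E e^{\lambda(X-\E X)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Clearly
$\tau(aX+a')=|a|\tau(X)$ for constants $a,a'$. Hoeffding's lemma \cite{hoeffding}
states that $\tau(X)\le c$ if $X$ lies in an interval of length $2c$. We use three
standard rules.
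\begin{itemize}
\item[(S)] \emph{Sums.} For any $X$ and $Y$, $\tau(X+Y)\le\tau(X)+\tau(Y)$. To see
this, take $\sigma>\tau(X)$ and $\sigma'>\tau(Y)$, and apply H\"older's inequality with
exponents $(\sigma+\sigma')/\sigma$ and $(\sigma+\sigma')/\sigma'$. If $X$ and $Y$ are
independent, the expectation factors and $\tau(X+Y)^2\le\tau(X)^2+\tau(Y)^2$.

\item[(H)] \emph{Integrating out a variable.} If, given $z_1,\dots,z_{i-1}$, the
variable $X$ lies almost surely in an interval of length $2c$, then
$\tau(X)^2\le\tau(\E[X\mid z_1,\dots,z_{i-1}])^2+c^2$. This is Hoeffding's lemma
applied conditionally.

\item[(U)] \emph{Union bound.} Let $0<\eta<1$. If $N$ centered variables each have
$\tau\le\sigma$, then with probability at least $1-\eta$ all of them are at most
$\sigma\sqrt{2\log(N/\eta)}$. Indeed, by Markov's inequality for $e^{\lambda X}$, each
exceeds this level with probability at most $\eta/N$.
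\end{itemize}

\begin{lemma}\label{lem:key}
Let $z_1,\dots,z_n$ be independent, and let $g_i$ be a function of $z_1,\dots,z_i$
with $|g_i|\le b$ almost surely. Put
$r_m(z_1,\dots,z_m)=\E[g_{m+1}\mid z_1,\dots,z_m]$ for $0\le m<n$. Suppose that, for
$1\le m<n$, changing one argument changes $r_m$ by at most $\kappa/m$. Then
$\tau(\sum_{i=1}^ng_i)\le(b+\kappa)\sqrt n$.
\end{lemma}

\begin{proof}
Let $M_i=\sum_{j\le i}(g_j-r_{j-1})$. Given $z_1,\dots,z_{i-1}$, the variable $M_i$ has
mean $M_{i-1}$ and lies in an interval of length $2b$. Applying (H) $n$ times gives
$\tau(M_n)^2\le nb^2$, which is Azuma's inequality \cite{azuma}.

Now fix $m\ge1$ and integrate $z_m,\dots,z_1$ out of $r_m$ in turn. Averaging over one
variable preserves the bound $\kappa/m$ in the others. Applying (H) $m$ times gives
$\tau(r_m)^2\le m(\kappa/(2m))^2$, which is McDiarmid's inequality \cite{mcdiarmid}.
Since $r_0$ is constant, (S) gives
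\begin{equation}\label{eq:risks}
\tau\Big(\sum_{m=0}^{n-1}r_m\Big)\le\sum_{m=1}^{n-1}\frac{\kappa}{2\sqrt m}
\le\kappa\sqrt n .
\end{equation}
Finally, apply (S) to $\sum_ig_i=M_n+\sum_mr_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove each bound for a fixed $\eps$ at which it is finite. Indeed, the
bounds are deterministic and $v\mapsto\P(\Rmtl\le v)$ is right-continuous, so we may
then pass to the infimum.

Let $Z(A)=\Lc(A)-\Lch(A)$, a centered variable. Since $\Lch(\Ah)\le\Lch(\As)$, we have
$\Rmtl\le Z(\Ah)-Z(\As)$. The Lipschitz condition gives
$|\Lch(A)-\Lch(B)|\le L\rho(A,B)$, and the same holds for $\Lc$ by taking expectations.
Therefore, for every $u$-cover $\Cc$ in $\rho$ or in $\rho_\infty$,
\begin{equation}\label{eq:reduce}
\Rmtl\le2Lu+\max_{A\in\Cc}Z(A)-Z(\As).
\end{equation}

\noindent\textbf{Step 1: Concentration for a pair of algorithms.} Fix $A,B\in\Ac$. For
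each task $t$, apply Lemma~\ref{lem:key} to $g_i=\ell_{ti}(A)-\ell_{ti}(B)$. Because
$z_{t,m+1}$ is independent of $\Sc_t^{(m)}$, we have
$r_m=(r^A_t-r^B_t)(\Sc_t^{(m)})$. Summing over the $T$ independent tasks with (S) and
dividing by $nT$, we obtain
\begin{equation}\label{eq:pair}
\tau\big(Z(A)-Z(B)\big)\le\frac{b+\kappa}{\sqrt{nT}}.
\end{equation}
Under $K$-stability we may take $b=1$ and $\kappa=2K$. Under pairwise stability we may
take $b=L\rho_\infty(A,B)$ and $\kappa=K\rho_\infty(A,B)$. If $n=1$, the condition on
$r_m$ is vacuous and we may take $\kappa=0$.

\smallskip\noindent\textbf{Step 2: Proof of \eqref{eq:cover}.} In \eqref{eq:reduce},
let $\Cc$ be a smallest $\eps$-cover in $\rho$. Apply (U) to the variables
$Z(A)-Z(\As)$, $A\in\Cc$, with $\sigma=(1+2K)/\sqrt{nT}$ and $\eta=\delta$. The result
is \eqref{eq:cover}.

\smallskip\noindent\textbf{Step 3: Proof of \eqref{eq:chain}.} All distances in this
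step are $\rho_\infty$. Let $u_k=2^{-k}D_\infty$, and let $J\ge0$ be the least integer
with $u_J\le4\eps$. The set $\Cc_0=\{\As\}$ is a $u_0$-cover. For $k\in[J]$, let
$\Cc_k$ be a smallest $u_k$-cover. Put $W_k=\max_{A\in\Cc_k}Z(A)$.

Pair each $A\in\Cc_k$ with one $B\in\Cc_{k-1}$ within distance $u_{k-1}$. Apply
\eqref{eq:pair} and (U), with $\eta=\delta^k$, to these $|\Cc_k|$ differences
$Z(A)-Z(B)$. Outside an event of probability $\sum_{k\ge1}\delta^k\le2\delta$, every
$k\in[J]$ then satisfies
\begin{equation}\label{eq:link}
W_k-W_{k-1}\le\frac{\sqrt2\,(L+K)}{\sqrt{nT}}\;u_{k-1}
\left(\sqrt{\log|\Cc_k|}+k\sqrt{\log\frac1\delta}\right).
\end{equation}
We sum this over $k$. For the second term, $\sum_{k\ge1}ku_{k-1}=4D_\infty$. For the
first, $u_{k-1}=4(u_k-u_{k+1})$ and covering numbers are nonincreasing, so
\[
u_{k-1}\sqrt{\log|\Cc_k|}\le4\int_{u_{k+1}}^{u_k}\sqrt{\log\Nc(\Ac,\rho_\infty,u)}\,du .
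\]
These intervals have disjoint interiors. They lie in $[\eps,D_\infty/2]$, because
$u_{k+1}=u_{k-1}/4>\eps$ for $k\in[J]$. By \eqref{eq:reduce},
$\Rmtl\le8L\eps+W_J-W_0$, and \eqref{eq:chain} follows since $4\sqrt2\le6$.
\end{proof}

\section{Proofs for Section~\ref{sec:avg}}\label{app:avg}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Let $\mathcal X$ be a single point, $\mathcal Y=[0,1]$ and
$\ell(y,\hat y)=|y-\hat y|$. Let the labels be Bernoulli with mean $1/3$. Put $p=s^2$
and $\Ac=\{A_\theta:\theta\in\{0,1\}^p\}$. After seeing $i-1$ examples, $A_\theta$
predicts $\theta_i$ if $i\le p$, and $0$ otherwise. Replacing an example changes no
prediction, so both stability conditions hold for every $K\ge0$.

We have $\rho(A_\theta,A_{\theta'})=\|\theta-\theta'\|_1/n$. Thus $D=p/n=1/s$, and
\[
\int_0^{D/2}\sqrt{\log\Nc(\Ac,\rho,u)}\,du\le\frac D2\sqrt{p\log2}\le\frac12 .
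\]
Choosing $\eps=1/n$ shows that the right side of \eqref{eq:old2} is
$O(n^{-1/2}\log n)$.

The unique empirical minimizer has $\theta_i=y_i$ for all $i\le p$. Predicting $1$ has
expected loss $2/3$, while predicting $0$ has expected loss $1/3$. Hence
$\Rmtl=Y/(3n)$, where $Y=\sum_{i\le p}y_i$ has mean $p/3$ and variance $2p/9$. By
Chebyshev's inequality, $Y\ge p/6$ with probability at least $1-8/p$. On this event,
$\Rmtl\ge p/(18n)=n^{-1/3}/18$.
\end{proof}

In this example, for $0\le\alpha\le1/2$,
\[
\frac1{\sqrt n}\int_0^{D/2}u^{-\alpha}\sqrt{\log\Nc(\Ac,\rho,u)}\,du
\le\frac{2D^{1-\alpha}\sqrt p}{\sqrt n}=2s^{\alpha-3/2}.
\]
With $\eps=1/n$, the other terms in Theorem~\ref{thm:avg} are $O(s^{-3/2})$. So the
weight $u^{-1/2}$ gives the correct order $1/s$, and a weight $u^{-\alpha}$ with
$\alpha<1/2$ gives a false bound.

\subsection{Proof of Theorem~\ref{thm:avg}}

\begin{proof}
Fix a task and $A,B\in\Ac$ with $\rho(A,B)\le u$. Define $g_i$, $r_m$ and $M_n$ as in
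Appendix~\ref{app:main}, and let $G=\sum_ig_i$. Then $|g_i|\le1$ and
$\sum_ig_i^2\le\sum_i|g_i|\le V:=nLu$. Moreover, \eqref{eq:risks} holds with
$\kappa=Ku$.

For $x\ge-1/2$ we have $e^{x-x^2}\le1+x$, because $\log(1+x)-x+x^2$ vanishes at $0$ and
has derivative $x(1+2x)/(1+x)$. Hence, for $|\lambda|\le1/2$,
\[
\E\Big[e^{\lambda(g_i-r_{i-1})-\lambda^2g_i^2}\,\Big|\,z_1,\dots,z_{i-1}\Big]
\le e^{-\lambda r_{i-1}}(1+\lambda r_{i-1})\le1 .
\]
Iterating over $i$ gives $\E e^{\lambda M_n}\le e^{\lambda^2V}$. Since
$G=M_n+\sum_mr_m$ and $\E M_n=0$, the Cauchy--Schwarz inequality and \eqref{eq:risks}
give
\[
\E e^{\lambda(G-\E G)}\le e^{\lambda^2(2V+n\kappa^2)}\qquad\text{for }|\lambda|\le1/4 .
\]
For $|\lambda|>1/4$ we have the pointwise bound
$\lambda(G-\E G)\le2|\lambda|V\le8\lambda^2V$. Therefore
$\tau(G)^2\le16V+2n\kappa^2$, so $\tau(G)\le4uh(u)\sqrt n$. Summing over the tasks as
in \eqref{eq:pair},
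\[
\tau\big(Z(A)-Z(B)\big)\le\frac{4uh(u)}{\sqrt{nT}} .
\]

Now run Step 3 of Appendix~\ref{app:main} with the distance $\rho$ and
$u_k=2^{-k}D$. (If $D=0$, then $\Rmtl=0$ and there is nothing to prove.) This gives
\eqref{eq:link} with $4h(u_{k-1})$ in place of $L+K$. Since $h$ is nonincreasing,
\[
u_{k-1}h(u_{k-1})\sqrt{\log|\Cc_k|}
\le4\int_{u_{k+1}}^{u_k}h(u)\sqrt{\log\Nc(\Ac,\rho,u)}\,du .
\]
Also,
\[
\sum_{k\ge1}k\,u_{k-1}h(u_{k-1})\le Dh(D)\sum_{k\ge1}k\,2^{-(k-1)/2}
\le12\big(KD+\sqrt{LD}\big).
\]
Summing over $k\in[J]$ and using $\Rmtl\le8L\eps+W_J-W_0$ proves the bound for fixed
$\eps$. We pass to the infimum as before.
\end{proof}

\end{document}
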